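# On the limits of sticking for the principal components of sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an $M\times N$ matrix of i.i.d. centred entries with all moments finite, where $\log M\asymp\log N$, and let $K=M\wedge N$. When $\Sigma-I$ has bounded rank, the non-outlier principal components of $Q=\Sigma^{1/2}XX^*\Sigma^{1/2}$ are known to stick to those of $H=XX^*$. We determine, up to factors $K^\epsilon$, how far the sticking of eigenvectors extends in the rank and in the index.

For a normalized $\Sigma$ of effective rank between a constant and $K^{1-\tau}$, and an index $a\le K^{1-\tau}$, the answer depends on one explicit number $\mathcal S_a$. If $\mathcal S_a\le K^{-\tau}$, sticking persists, and we find the asymptotic law of the eigenvalue displacement. Conversely, suppose that $\Sigma$ is bounded below or that its spikes are bounded above. Then, with probability tending to one, the squared angle between the $a$-th eigenvector of $H$ and any eigenvector of $Q$ is at least $K^{-\epsilon}(\mathcal S_a\wedge1)$. If $\mathcal S_a\ge K^\tau$, all these angles tend to $\pi/2$.

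## 1. Introduction

In this paper we compare two sample covariance matrices built from the same noise,
$$H=XX^*,\qquad Q=\Sigma^{1/2}H\Sigma^{1/2}.$$
Bloemendal, Knowles, Yau and Yin [1] showed that, outliers apart, the leading principal components of $Q$ can be read off from those of $H$. They allow the spikes of $\Sigma$ to vary freely with the dimension, but require the number of spikes to be bounded. Their eigenvector asymptotics also stop at an index determined by the spike closest to the BBP transition. We show that these two restrictions are instances of a single condition, and that this condition is necessary.

**1.1. Definition of model.** Let $N^{1/C}\le M\le N^C$, and set $\phi=M/N$ and $K=M\wedge N$. The real $M\times N$ matrix $X$ has i.i.d. entries with
$$\mathbb EX_{i\mu}=0,\qquad \mathbb EX_{i\mu}^2=(MN)^{-1/2},\qquad \mathbb E|(MN)^{1/4}X_{i\mu}|^p\le C_p\quad(p\in\mathbb N).$$
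The population covariance matrix $\Sigma=1+\phi^{1/2}D$ is deterministic and nonnegative definite, and $D$ has eigenvalues $d_1,\dots,d_M$. The BBP transition at the upper edge is at $d=1$. Unlike [1], we take the entries of $X$ to be identically distributed and the factor multiplying $X$ to be $\Sigma^{1/2}$.

We write $(\lambda_j,\zeta_j)$ and $(\mu_j,\xi_j)$ for the eigenvalues and unit eigenvectors of $H$ and $Q$, in decreasing order. In each eigenspace of $H$ the basis is chosen uniformly at random. We set
$$\kappa_a=(a/K)^{2/3},\qquad \Delta_a=(K\sqrt{\kappa_a})^{-1},\qquad s_+=|\{i:d_i>1\}|.$$
Thus $\kappa_a$ is the typical distance from $\lambda_a$ to the edge, and $\Delta_a$ is the typical eigenvalue spacing there.

**1.2. Sketch of the transition.** Suppose first that $D$ has bounded rank, and let $\alpha_+=\min_i|d_i-1|$. By [1, Theorem 2.7], $\mu_{a+s_+}-\lambda_a$ is at most of order $(K\alpha_+)^{-1}$, up to factors $K^\epsilon$. For $a\le K^{1-\tau}\alpha_+^3$, [1, Proposition 6.2] expresses the generalized components of $\xi_{a+s_+}$ through those of the single vector $\zeta_a$.

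Heuristically, near the edge a spike $d$ acts with effective strength $d/(1-d)$. The mean effect of all spikes is a shift of the spectrum, which leaves the eigenvectors alone. Their fluctuations add in quadrature, and so couple neighbouring eigenvectors with strength $K^{-1}(\sum_i d_i^2/(1-d_i)^2)^{1/2}$. Comparing this with $\Delta_a$ suggests the parameter
$$\mathcal S_a:=\sum_{i=1}^M\frac{\kappa_a d_i^2}{(1-d_i)^2+\kappa_a}.\tag{1.1}$$

**1.3. Summary of previous related results.** Eigenvalue sticking was found in [2, 3] and sharpened in [1]. It was extended to general and separable population covariances in [4, 5, 6], always for a bounded number of spikes. The last of these works also proves Gaussian fluctuations of non-outlier eigenvectors. Perturbations of growing rank are treated in [7, 8], which concern the outliers.

The closest results are for Wigner matrices. Bao, Cipolloni, Erdős, Henheik and Kolupaiev [9] compare a Wigner matrix with the minor obtained by removing $k$ rows and columns; see [10] for fixed $k$. At the extreme edge they prove a transition from alignment to orthogonality at $k=N^{2/3}$, and a central limit theorem for the eigenvalue displacement below it. For an index $a$ growing polynomially they predict the threshold $(N/a)^{2/3}$, but note that it is unclear how to extend their proof of alignment beyond bounded $a$ [9, Section 2.2]. Cipolloni, Erdős, Henheik and Kolupaiev [11] prove that the bulk eigenvectors of two bounded traceless deformations of a Wigner matrix decorrelate once the deformations are far apart in Hilbert–Schmidt norm. Both papers obtain polynomial rates of decorrelation, which we do not.

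Our results cover all indices up to $K^{1-\tau}$ and both sides of the transition. The population eigenvectors are arbitrary, the spikes may be critical, and the limiting density of $Q$ need not have regular edges.

**1.4. Overview of the proof.** There are three ingredients.

1. The law of $H$ is invariant under permutations of the coordinates. We show that this alone turns the isotropic local law into a bound on products of resolvents, in terms of Hilbert–Schmidt norms. Bounds of this kind were previously obtained by cumulant expansions or flows; see [12] for Wigner matrices and [13, 14] for covariance matrices. The use of exchangeability to upgrade entrywise estimates appears in [15].
2. We rescale $\Sigma$ by a scalar, possibly complex, so that the effective perturbation is traceless. This is the coherent potential of [16], or the subordination of free probability [17], used here as an exact factorization.
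3. Complete decorrelation requires a Neumann series whose ratio is a constant, so that no factor $K^\epsilon$ may be lost. We control it by a moment bound for words of growing length in a random permutation.

**Conventions.** We fix $\tau\in(0,1)$. Constants $c,C>0$ may depend on $\tau$ and on the constants of Section 1.1, and $N$ is assumed large. An event has *high probability* if its complement has probability $O(N^{-p})$ for every $p$. We write $Y\prec Y'$, or $Y=O_\prec(Y')$, if for every $\epsilon>0$ we have $|Y|\le K^\epsilon Y'$ with high probability. For vectors this refers to the Euclidean norm.

The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. We set
$$\operatorname{tr}=M^{-1}\operatorname{Tr},\qquad \|A\|_\diamond=|\operatorname{Tr}A|\vee\|A\|_2 .$$
The standard basis of $\mathbb R^M$ is $(e_i)$, and $\mathbf e=M^{-1/2}(1,\dots,1)^*$. We abbreviate $\lambda=\lambda_a$ and $\zeta=\zeta_a$.

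## 2. Results

Let $\psi(d)=(-1)\vee(d\wedge1)$, and define the *effective rank* $R=\sum_i\psi(d_i)^2$. We assume throughout that
$$1\le a\le K^{1-\tau},\qquad \tau\le R\le K^{1-\tau},\qquad \Big|\sum_i\psi(d_i)\Big|\le R/\tau.\tag{2.1}$$
The last condition normalizes the scale of $\Sigma$. Indeed, multiplying a positive definite $\Sigma$ by a suitable scalar makes the sum vanish, and does not change the eigenvectors of $Q$. The condition holds if all nonzero $d_i$ satisfy $|d_i|\ge\tau$. After decreasing $\tau$, it also holds if $D$ has bounded rank and $R\ge\tau$.

**2.1. Sticking.** If $\mathcal S_a\le K^{-\tau}$, then $(1-d_i)^2\ge\kappa_a$ for all $i$. We may then define
$$B=D(1-D)^{-1},\qquad\text{which satisfies}\qquad \mathcal S_a\le\kappa_a\|B\|_2^2\le2\mathcal S_a.$$
Let $K_*=(M^{-1/2}+N^{-1/2})^{-2}\asymp K$, and let $Z$ be a standard Gaussian vector in $\mathbb R^M$.

**Theorem 2.1 (Sticking at unbounded rank).** *Assume (2.1) and $\mathcal S_a\le K^{-\tau}$.*

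*(i) We have $K_*(\mu_{a+s_+}-\lambda_a)=\operatorname{Tr}B+O_\prec(\|B\|_2)$.*

*(ii) The Lévy distance between the laws of*
$$\frac{K_*(\mu_{a+s_+}-\lambda_a)-\operatorname{Tr}B}{\|B\|_2}\qquad\text{and}\qquad\frac{\langle Z,BZ\rangle-\operatorname{Tr}B}{\|B\|_2}$$
*tends to zero.*

*(iii) For every $\epsilon>0$, with probability $1-o(1)$,*
$$1-\langle\xi_{a+s_+},\zeta_a\rangle^2\le K^\epsilon\mathcal S_a.$$

*(iv) For deterministic $v\in\mathbb R^M$ with $\Sigma v\ne0$, we have in distribution*
$$\frac{M\langle v,\xi_{a+s_+}\rangle^2}{|\Sigma^{1/2}(1-D)^{-1}v|^2}\longrightarrow\chi_1^2.$$

The second variable in (ii) has variance $2$ and a bounded fourth moment. Hence no deterministic recentring reduces the order of the error in (i). Part (iv) extends [1, Theorem 2.20] to unbounded rank.

**2.2. Lower bounds.** The next theorem shows that the rate in (iii) and the condition on $\mathcal S_a$ are optimal, up to factors $K^\epsilon$. This remains so if the index $a+s_+$ is replaced by any other index, even a random one.

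**Theorem 2.2 (Breakdown of sticking).** *Assume (2.1), and suppose that $\Sigma\ge\tau$ or $D\le\tau^{-1}$.*

*(i) For every $\epsilon>0$, with probability $1-o(1)$,*
$$1-\max_j\langle\xi_j,\zeta_a\rangle^2\ge K^{-\epsilon}(\mathcal S_a\wedge1).$$

*(ii) If $\mathcal S_a\ge K^\tau$, then for every fixed $\epsilon>0$, with high probability,*
$$\max_j\langle\xi_j,\zeta_a\rangle^2\le\epsilon.$$

In the following examples (2.1) is understood, and thresholds are meant up to factors $K^\epsilon$.

**Example 2.3.** Let $D$ have bounded rank, with $\Sigma\ge\tau$. Then $\mathcal S_a\asymp(\kappa_a/\alpha_+^2)\wedge1$, and $\|B\|_2\asymp1/\alpha_+$ whenever $B$ is defined. So the bound $(K\alpha_+)^{-1}$ is attained for $a\le K^{1-\tau}\alpha_+^3$, as expected in [1, Section 1.6]. For $a\ge K\alpha_+^3$, no eigenvector of $Q$ is polynomially close to $\zeta_a$.

**Example 2.4.** Take $k$ spikes at $1\pm\alpha$, where $0\le\alpha\le1/2$. Then $\mathcal S_a\asymp k\kappa_a/(\alpha^2+\kappa_a)$, and the threshold is
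$$k=1+\alpha^2(K/a)^{2/3}.$$
The top eigenvector of $H$ thus survives $K^{2/3-\epsilon}$ spikes at $d=1/2$, but not $K^\epsilon$ spikes in the BBP window.

**Example 2.5.** Let $\phi\asymp1$, and let half of the $d_i$ equal $\delta$ and half equal $-\delta$. The threshold is $\delta=K^{-1/6}a^{-1/3}$, which is $\sqrt K$ times the spacing $\Delta_a$.

**Example 2.6.** Let $\phi\asymp1$, and let $\Sigma$ be the projection deleting $k$ variables. The threshold is $k=(K/a)^{2/3}$. Below it, if $k\to\infty$, the displacement is asymptotically normal. This is the covariance analogue of the alignment and central limit theorem predicted in [9, Section 2.2].

**Remark 2.7.** We do not identify the law of the overlaps when $\mathcal S_a=K^{o(1)}$, and we make no claim on the eigenvalues outside the range of Theorem 2.1.

## 3. Preliminaries

**3.1. The uncorrelated matrix.** Define
$$\theta(u)=\phi^{1/2}+\phi^{-1/2}+u+u^{-1},\qquad \gamma_\pm=\theta(\pm1),\qquad F(z)=\phi^{1/2}H(H-z)^{-1}.$$
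Note that $\phi^{1/2}\gamma_+=M/K_*\asymp1+\phi$. Define $w$ on $\mathbb C\setminus[\gamma_-,\gamma_+]$ by $w(\theta(u))=-1/u$ for $|u|>1$. Near $\gamma_+$ we have $|w(z)+1|\le C|z-\gamma_+|^{1/2}$.

Let $\gamma_j$ be the classical location of $\lambda_j$ under the Marchenko–Pastur law. For $j\le K/2$ we have $\gamma_+-\gamma_j\asymp\kappa_j$ and $\gamma_j-\gamma_{j+1}\asymp\Delta_j$.

We use the following results from [1]. The first two originate in [18].

**Proposition 3.1.** *Fix $\epsilon>0$. The following hold uniformly in deterministic unit vectors $v,v'\in\mathbb R^M$.*

*(a) [1, Lemma 3.7 and Remark 3.3] Simultaneously for all $z$ with $|z-\gamma_+|\le1$ and $\operatorname{Im}z\ge K^{-1+\epsilon}$,*
$$\langle v,(F(z)-w(z))v'\rangle\prec\Psi(z):=\sqrt{\frac{\operatorname{Im}w(z)}{K\operatorname{Im}z}}+\frac1{K\operatorname{Im}z}.$$

*(b) [1, Theorems 3.4 and 3.5] For $j\le K/2$ we have $\langle v,\zeta_j\rangle^2\prec M^{-1}$ and $\lambda_j-\gamma_j\prec\Delta_j$.*

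*(c) [1, Proposition 6.3] For $j\le K^{1-\tau}$ we have $\mathbb P(\lambda_j-\lambda_{j+1}\le K^{-\epsilon}\Delta_j)\to0$.*

*(d) [1, Proposition 6.6] For $j\le K^{1-\tau}$, the moments of $M\langle v,\zeta_j\rangle^2$ converge to those of $\chi_1^2$.*

Applying (b) row by row gives $|T\zeta|\prec M^{-1/2}\|T\|_2$ for deterministic $T$.

**3.2. Consequences of exchangeability.** We need a special case of the generalized Hölder inequality. If each summation index appears in at least two of the factors $f_j$, then
$$\sum\prod_j|f_j|\le\prod_j\|f_j\|_{\ell^2}.\tag{3.1}$$
To see this, sum over one index at a time, using Cauchy–Schwarz and $\|\cdot\|_{\ell^\infty}\le\|\cdot\|_{\ell^2}$.

**Lemma 3.2.** *Fix $n$. Let $\mathsf T$ be a $2n$-linear form on $\mathbb R^M$ that is invariant under simultaneous permutations of the coordinates and bounded by $1$ on unit vectors. Then for all complex matrices $A_1,\dots,A_n$,*
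$$\Big|\sum_{i_1,\dots,i_{2n}}\mathsf T(e_{i_1},\dots,e_{i_{2n}})\prod_{j=1}^n(A_j)_{i_{2j-1}i_{2j}}\Big|\le C_n\prod_j\|A_j\|_\diamond.$$

*Proof.* For a partition $\pi$ of $\{1,\dots,2n\}$, let $\operatorname{sg}(\pi)$ be its number of singletons, and set
$$\delta_\pi(x_1,\dots,x_{2n})=M^{-\operatorname{sg}(\pi)/2}\prod_{P\in\pi}\sum_i\prod_{l\in P}x_l(i).$$
By invariance and Möbius inversion, $\mathsf T=\sum_\pi c_\pi\delta_\pi$. We claim that $|c_\pi|\le C_n$.

Given a partition $\sigma$, let $x^\sigma_l=\mathbf e$ if $l$ is a singleton of $\sigma$, and let $x_l^\sigma=e_j$ if $l$ lies in its $j$-th non-singleton block. Then $\delta_\pi(x^\sigma)=1$ if each block of $\pi$ is of one of the following types:

- a singleton of $\sigma$;
- a union of two singletons of $\sigma$;
- a subset of size at least two of a block of $\sigma$.

Otherwise $|\delta_\pi(x^\sigma)|\le M^{-1/2}$. In the first case, if $\pi\ne\sigma$, then $\pi$ has either fewer singletons than $\sigma$, or equally many singletons and more blocks. So in a suitable order the matrix $(\delta_\pi(x^\sigma))_{\sigma,\pi}$ is unitriangular up to $O(M^{-1/2})$. Its inverse is bounded, and the claim follows.

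It remains to prove the bound for $\mathsf T=\delta_\pi$. A block $\{2j-1,2j\}$ contributes $\operatorname{Tr}A_j$. Regard the weight $M^{-1/2}$ of a singleton as an additional factor $\mathbf e(i)$. Every remaining index then appears in at least two factors, and (3.1) applies. $\square$

We call a family of random matrices *exchangeable* if its joint law is invariant under simultaneous conjugation by permutation matrices. We say that $E$ has *isotropic size* $\Psi$, where $\Psi\ge N^{-C}$ is deterministic, if $\langle v,Ev'\rangle\prec\Psi$ uniformly in deterministic unit vectors and $\|E\|\le N^C$ with high probability. For example, $\zeta\zeta^*$ has isotropic size $1/M$.

**Proposition 3.3.** *Fix $k$. Let $(E_1,\dots,E_k)$ be exchangeable, with isotropic sizes $\Psi_1,\dots,\Psi_k$. For deterministic $A_1,\dots,A_k$,*
$$\operatorname{Tr}(A_1E_1\cdots A_kE_k)\prec\prod_j\|A_j\|_\diamond\Psi_j.$$

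*Proof.* Multiply the $E_j$ by the indicator of the invariant event $\{\max_j\|E_j\|\le N^C\}$. Then for every fixed $p$ and $\epsilon$, the $L^p$-norm of $\langle v,E_jv'\rangle$ is at most $K^\epsilon\Psi_j$.

The $2p$-th absolute moment of the trace is a contraction of the tensor $\mathbb E\bigotimes_j(E_j^{\otimes p}\otimes\bar E_j^{\otimes p})$ with copies of the $A_j$ and $\bar A_j$. This tensor is permutation invariant. By Hölder's inequality it is bounded on unit vectors by $\prod_j(K^\epsilon\Psi_j)^{2p}$. Now use Lemma 3.2 and Markov's inequality. $\square$

All random matrices to which we apply this are built from the eigenvalues and eigenprojections of $H$, and are therefore exchangeable.

**Corollary 3.4.** *Let $(E,\zeta\zeta^*)$ be exchangeable, with $E$ of isotropic size $\Psi$. Let $A$ be deterministic and traceless, and suppose that $\varepsilon:=\|A\|_2\Psi\in[N^{-C},K^{-c}]$. Then with high probability $EA$ has spectral radius less than one, and $\|(1+EA)^{-1}\|\prec M$. Moreover, for fixed $k\ge0$ and deterministic $T$, the vector $h=(1+EA)^{-1}\zeta$ satisfies*
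$$\Big|T\Big(h-\sum_{j<k}(-EA)^j\zeta\Big)\Big|\prec\varepsilon^k\frac{\|T\|_2}{\sqrt M},\qquad \langle\zeta,A\zeta\rangle\prec\frac{\|A\|_2}M,\qquad\langle\zeta,A(h-\zeta)\rangle\prec\varepsilon\frac{\|A\|_2}M.$$

*Proof.* For fixed $j$ and unit vectors $v,v'$, Proposition 3.3 gives
$$\langle v,(EA)^jv'\rangle\prec\varepsilon^j,\qquad|\langle v,(EA)^j\zeta\rangle|^2\prec\frac{\varepsilon^{2j}}M,\qquad\langle\zeta,A(EA)^j\zeta\rangle\prec\varepsilon^j\frac{\|A\|_2}M.$$
For the first bound use $\|Av'v^*\|_\diamond\le\|A\|_2$. For the second, write the left-hand side as $\operatorname{Tr}(vv^*(EA)^j\zeta\zeta^*(A^*E^*)^j)$.

In particular $\|(EA)^j\|\prec M\varepsilon^j$. Hence the Neumann series converges, and truncating it at a large fixed order leaves an error smaller than any prescribed power of $N$. The claims follow term by term. $\square$

**Lemma 3.5.** *If $T$ is deterministic, real and symmetric with $\|T\|_\diamond\le1$, then the Lévy distance between the laws of $M\langle\zeta,T\zeta\rangle$ and $\langle Z,TZ\rangle$ tends to zero.*

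*Proof.* The symmetric tensor $\mathbb E(\sqrt M\zeta)^{\otimes2n}-\mathbb EZ^{\otimes2n}$ is permutation invariant. By Proposition 3.1(d) and polarization, it is $o(1)$ on unit vectors. By Lemma 3.2, the $n$-th moments of the two variables differ by $o(1)$. The variables $\langle Z,TZ\rangle$ have a uniformly bounded exponential moment, so the method of moments applies along subsequences. $\square$

**3.3. A factorization of $Q$.** Let $y\in\mathbb C\setminus\{0,d_1,\dots,d_M\}$. Define
$$B_y=D(y-D)^{-1},\qquad b=\operatorname{tr}B_y,\qquad t=t(y)=\|B_y\|_2^2/K.$$
Whenever the denominators are nonzero, set
$$q=1+\frac{\phi^{1/2}yb}{1+b},\qquad u=\frac y{q(1+b)},\qquad A=u\,\frac{B_y-b}{1+b},\qquad\Theta=\Sigma^{1/2}\frac{1+B_y}{1+b}.\tag{3.2}$$
The matrix $A$ is symmetric and traceless. The rescaled population $\Sigma/q$ has spike matrix $\hat D=\phi^{-1/2}(\Sigma/q-1)$. One checks that $u-\hat D=(y-D)/q$, and hence
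$$1+A/u=\frac{1+B_y}{1+b}=(1-\hat D/u)^{-1},\qquad\hat D(1+A/u)=A.\tag{3.3}$$

For $\omega$ outside the spectrum of $H$, let
$$E(\omega)=F(\omega)+1/u.$$
We have $H\Sigma-q\omega=q(H-\omega)(1+F(\omega)\hat D)$. Multiplying on the left by $\Sigma^{1/2}$ and on the right by $1+A/u$ gives the basic identity
$$(Q-q\omega)\,\Theta=q\,\Sigma^{1/2}(H-\omega)\big(1+E(\omega)A\big).\tag{3.4}$$

**Lemma 3.6.** *If $|y-1|\le1/2$ and $t$ is smaller than a suitable constant, then*
$$R\le CKt,\qquad(1+\phi)|b|+|q-1|+|u-y|\le Ct,\qquad\|A\|_2^2\asymp Kt,\qquad\|\Theta-1\|_2^2\le CMt.$$

*Proof.* Distinguishing $|d|\le1$ from $|d|>1$, we find for real $d$ that
$$|\psi(d)|\le C\Big|\frac d{y-d}\Big|,\qquad\Big|\frac d{y-d}-\frac{\psi(d)}y\Big|\le C\Big|\frac d{y-d}\Big|^2.$$
By (2.1), this gives $R\le CKt$ and $|\operatorname{Tr}B_y|\le CKt$. Since $(1+\phi)K\asymp M$, the bounds on $b$, $q$ and $u$ follow. Next, $\|B_y-b\|_2^2=Kt-M|b|^2\asymp Kt$.

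Finally, $\Sigma^{1/2}(1+B_y)-1=B_y+(\Sigma^{1/2}-1)y(y-D)^{-1}$ and $|\Sigma^{1/2}-1|\le\phi^{1/2}|D|$. So this matrix has Hilbert–Schmidt norm at most $C(1+\phi^{1/2})\|B_y\|_2\le C\sqrt{Mt}$. $\square$

## 4. Sticking

In this section we prove Theorem 2.1. We take $y=1$, so that $B_y=B$ and all quantities in (3.2) are real. Set
$$\beta=\|B\|_2/K\asymp\sqrt{\mathcal S_a}\,\Delta_a.$$
Since $K\kappa_a^{3/2}\ge1$, we have $t\le2K^{-\tau}\sqrt{\kappa_a}$ and $Kt^3\le8K^{-3\tau}$. So Lemma 3.6 applies, and $q,u>0$. Together with rigidity it gives
$$(q-1)\lambda=\frac{\operatorname{Tr}B}{K_*}+O_\prec(t^2+t\kappa_a)=\frac{\operatorname{Tr}B}{K_*}+O_\prec(K^{-\tau/2}\beta).\tag{4.1}$$
Here we used $t^2=\beta\sqrt{Kt^3}$ and $t\kappa_a=\beta\kappa_a\|B\|_2$.

Let $E^\perp(x)=E(x)-\phi^{1/2}\lambda(\lambda-x)^{-1}\zeta\zeta^*$.

**Lemma 4.1.** *Let $g\in[N^{-C},\Delta_a]$ be deterministic, and let $x\in[\lambda-\Delta_a,\lambda+\Delta_a]$ be a function of the spectrum of $H$. On the event $\min_j|\lambda_j-x|\ge g$, the matrix $E(x)$ has isotropic size $(Kg)^{-1}$. The same holds for $E^\perp(x)$ on the event $\min_{j\ne a}|\lambda_j-x|\ge g$.*

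*Proof.* Let $z=x+i\Delta_a$. Then $z-\gamma_+\prec\kappa_a$, so Proposition 3.1(a) gives $\langle v,(F(z)+1)v'\rangle\prec\sqrt{\kappa_a}$. If $|\lambda_j-x|\ge g$, then
$$\Big|\frac1{\lambda_j-x}-\frac1{\lambda_j-z}\Big|\le\frac{2\Delta_a}g\operatorname{Im}\frac1{\lambda_j-z}.$$
By spectral decomposition and Cauchy–Schwarz, replacing $z$ by $x$ therefore costs $O_\prec(\sqrt{\kappa_a}\Delta_a/g)=O_\prec((Kg)^{-1})$. Also $|1/u-1|\le C\sqrt{\kappa_a}$. For $E^\perp$, note that the omitted term at $z$ is $O_\prec(\sqrt{\kappa_a})$, by delocalization. $\square$

**Lemma 4.2.** *Let $x$ be real and outside the spectrum of $H$. If $E(x)A$ has spectral radius less than one, then*
$$|\{j:\mu_j>qx\}|=s_++|\{j:\lambda_j>x\}|.$$

*Proof.* Let $n_\pm$ count positive and negative eigenvalues. Let $V$ be an isometry onto the common range of $\hat D$ and $A$, and let $\hat D_0$, $A_0$ be their compressions by $V$. Set $Y=\phi^{1/4}H^{1/2}V$. Then $Q/q$ has the same eigenvalues as $H+Y\hat D_0Y^*$. Computing the inertia of
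$$\begin{pmatrix}H-x&Y\\Y^*&-\hat D_0^{-1}\end{pmatrix}$$
from its two Schur complements, we get
$$n_+(Q/q-x)=n_+(H-x)+n_-(\hat D_0^{-1}+V^*F(x)V)-n_-(\hat D_0).$$
By (3.3), $\hat D_0^{-1}+V^*FV=A_0^{-1}+V^*EV$. By assumption, $A_0^{-1}+\alpha V^*EV$ is invertible for all $\alpha\in[0,1]$, so it has the inertia of $A_0$. Finally, $n_-(A_0)-n_-(\hat D_0)$ is the number of eigenvalues of $\hat D$ exceeding $u$. This equals $s_+$, because $u-\hat D=(1-D)/q$. $\square$

*Proof of Theorem 2.1.* Fix $\epsilon\in(0,\tau/10)$.

(i) Let $g=K^\epsilon\beta$. By rigidity, with high probability at most $K^\epsilon$ eigenvalues of $H$ lie within $2\Delta_a$ of $\lambda$. We may thus choose $x_-<\lambda<x_+$, within $3K^\epsilon g$ of $\lambda$ and at distance at least $g$ from the spectrum of $H$.

By Lemma 4.1, Corollary 3.4 applies to $E(x_\pm)$ with $\varepsilon\asymp K^{-\epsilon}$. Lemma 4.2 then gives $qx_-<\mu_{a+s_+}\le qx_+$. Since $\epsilon$ is arbitrary, $\mu_{a+s_+}-q\lambda\prec\beta$, and (4.1) yields (i).

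(ii) Now let $g=K^{-\epsilon}\Delta_a$. We work on the event $\min_{j\ne a}|\lambda_j-\lambda|\ge2g$, which has probability $1-o(1)$ by Proposition 3.1(c). Lemma 4.2 at $x=\lambda\pm g$ shows that $\mu_{a+s_+}$ is the only eigenvalue of $Q$ in $(q(\lambda-g),q(\lambda+g))$.

For $|x-\lambda|\le g$, let $h(x)=(1+E^\perp(x)A)^{-1}\zeta$. Corollary 3.4 applies with $\varepsilon\asymp K^\epsilon\sqrt{\mathcal S_a}$. Its conclusions hold simultaneously in $x$, by a union bound over a polynomially fine net for $x-\lambda$. From (3.4), extended to $x=\lambda$ by continuity,
$$(Q-qx)\Theta h(x)=q\big(\lambda-x+\phi^{1/2}\lambda\langle\zeta,Ah(x)\rangle\big)\Sigma^{1/2}\zeta.$$
We have $\phi^{1/2}\lambda\langle\zeta,Ah(x)\rangle\prec\beta$, and $\beta\le K^{-c}g$. So the bracket vanishes at some $x$ with $|x-\lambda|<g$. Moreover, by Corollary 3.4, Lemma 3.6 and $t\le2\mathcal S_a$,
$$|\Theta h(x)-\zeta|\prec\sqrt t+\varepsilon\le C\varepsilon.\tag{4.2}$$
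Thus $\mu_{a+s_+}=qx$ and $\xi_{a+s_+}=\pm\Theta h(x)/|\Theta h(x)|$.

Corollary 3.4 gives $x-\lambda=\phi^{1/2}\lambda\langle\zeta,A\zeta\rangle+O_\prec(\varepsilon\beta)$. With (4.1) we obtain
$$K_*(\mu_{a+s_+}-\lambda)=\operatorname{Tr}B+M\langle\zeta,(B-b)\zeta\rangle+O_\prec(K^{-c}\|B\|_2).$$
Now apply Lemma 3.5 to $(B-b)/\|B\|_2$. This proves (ii), since $b(|Z|^2-M)$ has standard deviation $\sqrt{2M}|b|=o(\|B\|_2)$.

(iii) This follows from (4.2), since $\epsilon$ is arbitrary.

(iv) By Corollary 3.4, $\langle v,\Theta h(x)\rangle=\langle\Theta v,\zeta\rangle+O_\prec(\varepsilon|\Theta v|M^{-1/2})$. Now use (4.2), Proposition 3.1(d) and $\Theta=\Sigma^{1/2}(1-D)^{-1}/(1+b)$. $\square$

## 5. Long words in a random permutation

Proposition 3.3 loses a factor $K^\epsilon$ and applies only to words of fixed length. In the following estimate the loss per letter is an absolute constant.

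**Proposition 5.1.** *There is an absolute constant $C_0$ with the following property. Let $p,k$ be positive integers, let $\Lambda\ge1$, and let $M^{-1}\le\delta\le(4pk\Lambda)^{-C_0}$. Let $A,E,P$ be deterministic complex matrices, with $A$ and $E$ symmetric, such that*
$$\operatorname{Tr}A=0,\qquad\|A\|_2\le1,\qquad\|A\|\le\delta,\qquad\max_i|Ee_i|^2\le M,\qquad\|E\|\le\delta M,$$
$$|\langle v,Ev'\rangle|\vee|\langle v,Pv'\rangle|\le\Lambda\qquad\text{for }v,v'\in\{e_1,\dots,e_M,\mathbf e\}.$$
*Let $A^\Pi=\Pi A\Pi^*$, where $\Pi$ is a uniform permutation matrix. Then $W=\operatorname{Tr}(PA^\Pi(EA^\Pi)^{k-1})$ satisfies*
$$(\mathbb E|W|^{2p})^{1/2p}\le(4pk\Lambda)^{C_0}C_0^k.$$

*Proof.* All constants in this proof are absolute. Let $n=2pk$. The expansion of $|W|^{2p}$ has $2n$ summation indices, which we call *points*. They lie on $2p$ cycles, along which $A$-edges and $E$-edges alternate. One $E$-edge of each cycle carries $P$. Complex conjugations play no role, and we suppress them.

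For a partition $\pi$ of the points, let $\mathcal A_\pi$ be the sum of the product of the $A$-entries, over all index assignments that are constant on the blocks of $\pi$. Define $\mathcal E_\pi$ likewise from the $E$-edges. Sorting assignments by their exact pattern of coincidences $\rho$, and using Möbius inversion, we get
$$\mathbb E|W|^{2p}=\sum_\rho\sum_{\pi,\sigma\ge\rho}\frac{\mathfrak m(\rho,\pi)\,\mathfrak m(\rho,\sigma)\,\mathcal A_\pi\,\mathcal E_\sigma}{M(M-1)\cdots(M-|\rho|+1)}.\tag{5.1}$$
Here $\pi\ge\rho$ means that $\pi$ is coarser than $\rho$. Each block of $\pi$ that consists of $j$ blocks of $\rho$ contributes a factor $(j-1)!$ to $|\mathfrak m(\rho,\pi)|$. The denominator is at least $4^{-n}M^{|\rho|}$. We fix a triple $(\rho,\pi,\sigma)$.

*Step 1: the $A$-edges.* Consider the graph whose vertices are the blocks of $\pi$ and whose edges are the $A$-edges. A *cell* is a connected component with exactly two edges and no singleton block. It is either a double edge or two loops at one vertex, and it contains four points. Let $\nu_1$ be the number of $A$-edges outside cells. We claim that
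$$|\mathcal A_\pi|\le M^{\operatorname{sg}(\pi)/2}\delta^{\nu_1/5}.\tag{5.2}$$

Attach a factor $\mathbf e(i)$ to each singleton, which accounts for the power of $M$. The sum factorizes over components. A cell contributes at most $1$. A component with one edge contributes $\operatorname{Tr}A$ or $\langle\mathbf e,A\mathbf e\rangle$, hence at most $\delta$.

In any other component, with $j\ge2$ edges, choose a maximal family of disjoint pairs of adjacent edges. The unpaired edges are vertex-disjoint, and each of them touches a pair. A pair spans at most three vertices, so there are at least $j/5$ pairs.

Merge each pair into one factor, by multiplying its two entries and summing over the indices that occur in no other factor. The merged factor has $\ell^2$-norm at most $\delta$:

- If a vertex common to the two edges is not summed, the norm is at most $(\sum_i|Ae_i|^4)^{1/2}\le\delta$.
- Otherwise, since the pair is not a cell, the merged factor is either $A^2$ or $A$ applied to the vector $(A_{ii})_i$. Both have norm at most $\|A\|\|A\|_2\le\delta$.

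Now (3.1) gives (5.2).

*Step 2: the powers of $M$.* Write $[\pi]=|\pi|-\operatorname{sg}(\pi)/2$. Call a cell *spoiled* if it contains a singleton of $\rho$, or a block of $\rho$ that is not a block of $\sigma$. Let $\nu_2$ be the number of spoiled cells. Then
$$|\rho|-\tfrac12\operatorname{sg}(\pi)-[\sigma]=\big([\rho]-[\sigma]\big)+\tfrac12\big(\operatorname{sg}(\rho)-\operatorname{sg}(\pi)\big)\ge\nu_2/2.\tag{5.3}$$
Indeed, a singleton of $\rho$ inside a cell contributes $1/2$ to the second term. A block of $\sigma$ made of $j_1$ singletons and $j_2$ other blocks of $\rho$, with $j_1+j_2\ge2$, contributes $j_1/2+j_2-1\ge j_2/2$ to the first.

Call a cell *good* if it is not spoiled and contains no endpoint of a $P$-edge. Points outside good cells are *bad*. Their number $\nu$ satisfies
$$\nu\le2\nu_1+4\nu_2+16p.\tag{5.4}$$
Each good cell is a union of blocks of each of the three partitions. On it, $\sigma=\rho$ consists of one block of size four or two blocks of size two.

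*Step 3: the $E$-edges.* Consider the graph whose vertices are the blocks of $\sigma$ and whose edges are the $E$-edges. We divide its edges into three kinds.

- An edge is *exposed* if it has a bad endpoint. There are at most $\nu$ of these.
- An unexposed edge is *simple* if it is not a loop and has no parallel edge. Let $\nu_3$ be their number.
- The remaining edges form *bundles*. A bundle is a single loop, or a maximal family of at least two parallel non-loop edges.

A *cluster* is a connected component of the graph formed by the good cells and the bundles. A bundle uses at least two points of each cell that it meets, so a cell meets at most two bundles.

Every cluster has a point lying on an exposed or simple edge. Otherwise it would contain an entire cycle, including its $P$-edge. Hence there are at most $\nu+2\nu_3$ clusters. For the same reason each cluster is a path of cells, in which consecutive cells are joined by exactly one bundle, and any bundle within one cell is a loop.

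Loops occur only at the ends of such a path. A bundle of three edges is the only bundle of its cluster, and a bundle of four edges cannot occur. Therefore all but at most $7(\nu+\nu_3)$ of the $E$-edges lie in bundles of exactly two edges, and these double bundles form a forest.

We claim that
$$|\mathcal E_\sigma|\le M^{[\sigma]}\Lambda^{13(\nu+\nu_3)}\delta^{\nu_3/32}.\tag{5.5}$$
Sum first over the singletons of $\sigma$, using the hypothesis involving $\mathbf e$. Then $M^{-[\sigma]}\mathcal E_\sigma$ is the average, over the remaining indices, of a product with one factor per edge. Each factor is bounded by $\Lambda$.

Endpoints of simple edges have degree at most four. We may therefore greedily select at least $\nu_3/32$ simple edges, no two of which share a vertex or are joined by an edge. With the other indices fixed, the average over their endpoints factorizes. Each selected edge gives a factor
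$$M^{-2}\Big|\sum_{i,j}f(i)E_{ij}f'(j)\Big|\le\delta\Lambda^6,$$
where $f$ and $f'$ collect the other edges at its endpoints, so that $|f|,|f'|\le\Lambda^3$.

Of the edges that are left, bound those outside double bundles by $\Lambda$. What remains is at most the average of $\prod|E_{ij}|^2$ over the edges of a forest. Removing one leaf at a time, and using $|Ee_i|^2\le M$, we see that this is at most $1$. This proves (5.5).

*Step 4: counting.* Fix $\nu_1,\nu_2,\nu_3$. There are at most $8^n$ choices for the set of bad points and the set of simple edges. The restrictions of $\rho,\pi,\sigma$ to the bad points, counted with their Möbius weights, contribute at most $(2n)^{5\nu}$.

Deleting the exposed and simple edges cuts the good points into at most $\nu+\nu_3$ arcs of the original cycles. Number the good cells so that each cluster receives consecutive numbers, in path order. Along an arc, this number changes by at most one from each $A$-edge to the next. So there are at most $n^{\nu+\nu_3}3^n$ possible groupings of the good points into cells. On each good cell there are six choices of $(\rho,\pi,\sigma)$, each with Möbius weight $\pm1$.

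Combining this count with (5.1)–(5.5) and $M^{-1}\le\delta$, we obtain
$$\mathbb E|W|^{2p}\le C^n(2n\Lambda)^{Cp}\sum_{\nu_1,\nu_2,\nu_3\ge0}\big((2n\Lambda)^C\delta^{1/32}\big)^{\nu_1+\nu_2+\nu_3}.$$
For large enough $C_0$ the sum is at most $8$, and the claim follows. $\square$

## 6. Breakdown of sticking

In this section we prove Theorem 2.2. We use (3.4) with complex $y$ and $\omega=\theta(u)$.

**6.1. The subordination function.** Let $y\in\mathbb C_+$, and set $f(y)=q\,\theta(u)$. From (3.2) we find $1/u=\operatorname{tr}\Sigma(y-D)^{-1}$ and $q(\phi^{-1/2}+u)=\phi^{-1/2}+y$. Since $\theta(u)=(\phi^{-1/2}+u)(1+\phi^{1/2}/u)$, it follows that
$$f(y)=y+\phi^{-1/2}+\phi^{1/2}\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^2(y-D)^{-1}.$$

For $z\in\mathbb C_+$, the equation $f(y)=z$ has no real root. When $z$ is large and imaginary, one root is near $z$, and the others are near the poles and in the lower half-plane. By continuity of the roots, for every $z\in\mathbb C_+$ there is exactly one root $y(z)\in\mathbb C_+$, counted with multiplicity. It is therefore holomorphic in $z$.

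Using $\Sigma(y-D)^{-1}=y^{-1}(1+(1+\phi^{1/2}y)B_y)$, we compute
$$\operatorname{Im}f(y)=\operatorname{Im}y\,(1-|u|^{-2}-\mathsf v),\qquad\operatorname{Im}\omega=\operatorname{Im}u\,(1-|u|^{-2}),\qquad\frac{\operatorname{Im}u}{\operatorname{Im}y}=\frac{\operatorname{tr}\Theta^*\Theta}{|q|^2},\tag{6.1}$$
where $\mathsf v=|y^{-1}+\phi^{1/2}|^2\|B_y-b\|_2^2/M$. Under the assumptions of Lemma 3.6,
$$\mathsf v\asymp t,\qquad \operatorname{Im}u/\operatorname{Im}y=1+O(\sqrt t).\tag{6.2}$$

For $y=y(z)$, (6.1) shows that $|u|>1$. Hence $y$, $u$ and $\omega$ are holomorphic self-maps of $\mathbb C_+$ as functions of $z$, and
$$z=q\omega,\qquad E(\omega)=F(\omega)-w(\omega).$$

We shall use the following consequence of the Schwarz–Pick lemma. If $\varphi$ is a holomorphic self-map of $\mathbb C_+$, and $|z-z_0|^2\le\Gamma\operatorname{Im}z\operatorname{Im}z_0$ with $\Gamma\ge1$, then
$$|\varphi(z)-\varphi(z_0)|\le2\Gamma\big(\operatorname{Im}\varphi(z)\wedge\operatorname{Im}\varphi(z_0)\big).\tag{6.3}$$
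So $\varphi(z)$ and $\varphi(z_0)$ have comparable imaginary parts and comparable distances to each real point, with constants depending only on $\Gamma$.

**6.2. Choice of scale.** Write $\gamma_a=\theta(e^{i\vartheta})$, where $0<\vartheta\asymp\sqrt{\kappa_a}$. Define
$$\mathsf t(r)=\frac1K\sum_i\frac{d_i^2}{(1-d_i)^2+r^2}.$$
The function $\mathsf t(r)$ is decreasing, $r^2\mathsf t(r)$ is nondecreasing, and $K\vartheta^2\mathsf t(\vartheta)\asymp\mathcal S_a$.

Let $L_0$ be a large constant, and let $L_0\le L\le K^{\tau/20}/(\mathcal S_a\wedge1)$. Let $s>0$ be the unique solution of $s=L\,\mathsf t(\vartheta+s)$. Set
$$r=\vartheta+s,\qquad\mathcal N=Ksr^2,\qquad y_0=e^{s+ir},\qquad z_0=f(y_0),\qquad\eta_0=\operatorname{Im}z_0.$$
Let $\mathcal D$ be the disc $|z-z_0|\le\eta_0/2$. From now on, constants do not depend on $L$ unless indicated.

**Lemma 6.1.** *We have $s\le K^{-\tau/4}$, $\mathcal N\ge cL\mathcal S_a$ and $\eta_0\asymp sr$. For $z\in\mathcal D$,*
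$$|y-1|\asymp\operatorname{Im}y\asymp\operatorname{Im}u\asymp r,\qquad t\asymp s/L,\qquad|\omega-\gamma_a|\asymp\operatorname{Im}\omega\asymp\eta_0.$$
*Moreover, $\operatorname{Im}\omega(z_0)/\eta_0=1+O(L^{-1}+\sqrt s)$.*

*Proof.* If $\mathcal S_a\ge1$, then $s(s\wedge1)^2\le CLR/K\le CK^{-19\tau/20}$. If $\mathcal S_a\le1$, then $s\le L\mathsf t(\vartheta)\le CK^{\tau/20-1/3}$. In both cases $s\le K^{-\tau/4}$. Next, $\mathcal N=LKr^2\mathsf t(r)\ge cL\mathcal S_a$.

For real $d$ we have $|y_0-d|\asymp|1-d|+r$, so $t(y_0)\asymp s/L$. By Lemma 3.6, $|u-y_0|\le Cs/L$ at $y=y_0$. For large $L_0$ this gives $1-|u|^{-2}\asymp s$. The estimates at $z_0$ now follow from (6.1), (6.2) and the identity
$$\omega-\gamma_a=(u-e^{i\vartheta})(u-e^{-i\vartheta})/u.\tag{6.4}$$
By (6.3) they extend to $\mathcal D$. $\square$

In both applications we shall have $\mathcal N\ge K^c$. Let $z\in\mathcal D$ and $E=E(\omega)$. Since $K\operatorname{Im}\omega\ge c\mathcal N$, Proposition 3.1(a) applies at $\omega$. It shows that $E$ has isotropic size $\Psi=\Psi(\omega)$, where
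$$\operatorname{Im}w(\omega)\asymp r,\qquad\Psi\asymp(Ks)^{-1/2}=r\mathcal N^{-1/2},\qquad\|A\|_2\Psi\asymp L^{-1/2}.\tag{6.5}$$
Distinguishing $s\le\vartheta$ from $s\ge\vartheta$, we also find $\Delta_a\le C\mathcal N^{-2/3}\eta_0$. So by rigidity,
$$\lambda-\gamma_a\prec\mathcal N^{-2/3}\eta_0,\qquad\text{and}\qquad\|E\|\le\frac{CM}{K\eta_0}\ \text{ with high probability}.\tag{6.6}$$

Let $\tilde G=(Q-z)^{-1}$ and $h=(1+EA)^{-1}\zeta$. The inverse exists because $H\Sigma$ has real spectrum. We claim that
$$(\lambda-\omega)\tilde G\zeta=c_1\Theta h+c_2\zeta+O_\prec(\sqrt t),\tag{6.7}$$
where the scalars satisfy $|c_1-1|+|c_2|\le Cs$ with high probability.

Indeed, (3.4) gives $(\lambda-\omega)\tilde G\Sigma^{1/2}\zeta=\Theta h/q$. If $D\le\tau^{-1}$, then $\|\Sigma^{1/2}-1\|_2^2\le C(1+\phi)R\le CMt$. So $|\Sigma^{1/2}\zeta-\zeta|\prec\sqrt t$, and (6.7) follows because $|\lambda-\omega|\|\tilde G\|\le C$ with high probability.

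If instead $\Sigma\ge\tau$, then in the same way $\zeta'=\Sigma^{-1/2}\zeta$ satisfies $|\zeta'-\zeta|\prec\sqrt t$. From $(Q-z)\zeta'=\lambda\Sigma^{1/2}\zeta-z\zeta'$ we get
$$(\lambda-\omega)\tilde G\zeta'=\frac\lambda{qz}\Theta h-\frac{\lambda-\omega}z\zeta',$$
and (6.7) follows again.

**6.3. Proof of Theorem 2.2(i).** Fix $\epsilon\in(0,\tau/20)$. Take $L=K^\epsilon/(\mathcal S_a\wedge1)$ and $z=z_0$, so that $\mathcal N\ge cK^\epsilon$. Corollary 3.4, (6.5) and (6.6) give
$$\Theta h=\zeta-EA\zeta+O_\prec(L^{-1}+\sqrt t),\qquad|\langle\zeta,EA\zeta\rangle|\le\|E\||\langle\zeta,A\zeta\rangle|\prec(L\mathcal N)^{-1/2}.$$
All three errors are $O_\prec(K^{-\epsilon/2}L^{-1/2})$. Hence, by (6.7),
$$(\lambda-\omega)(1-\zeta\zeta^*)\tilde G\zeta=-c_1EA\zeta+O_\prec(K^{-\epsilon/2}L^{-1/2}).\tag{6.8}$$

We next bound $|EA\zeta|$ from below. The matrix $T=A^*A/\|A\|_2^2$ is real and nonnegative, with trace one. So for $x>0$,
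$$\mathbb P(\langle Z,TZ\rangle\le x)\le e\det(1+2T/x)^{-1/2}\le e(1+2/x)^{-1/2}.$$
By Lemma 3.5, with probability $1-o(1)$,
$$|A\zeta|^2\ge K^{-\epsilon/4}\|A\|_2^2/M.\tag{6.9}$$

Write $F=F(\omega)$. We have $F^*F=\phi^{1/2}H\operatorname{Im}F/\operatorname{Im}\omega$. Treating the eigenvalues above and below $\gamma_+/2$ separately, we get
$$F^*F\ge\frac{cM}K\Big(\frac{\operatorname{Im}F}{\operatorname{Im}\omega}-C\Big).$$
By Proposition 3.3,
$$\langle A\zeta,(\operatorname{Im}F)A\zeta\rangle=\operatorname{Im}w(\omega)|A\zeta|^2+O_\prec(\Psi\|A\|_2^2/M).$$
On the event (6.9) the error is negligible, by (6.5). Thus $|FA\zeta|^2\ge cM(Ks)^{-1}|A\zeta|^2$. This is much larger than $|A\zeta|^2$, so the same bound holds for $E=F+1/u$. We conclude that, with probability $1-o(1)$,
$$|EA\zeta|^2\ge cK^{-\epsilon/4}/L.$$
By (6.8), the same lower bound holds for $\eta_0^2|(1-\zeta\zeta^*)\tilde G\zeta|^2$.

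On the other hand, for every $j$,
$$|(1-\zeta\zeta^*)\tilde G\zeta|^2\le\big|\big(\tilde G-(\mu_j-z_0)^{-1}\big)\zeta\big|^2\le4\eta_0^{-2}\big(1-\langle\xi_j,\zeta\rangle^2\big).$$
Therefore $1-\max_j\langle\xi_j,\zeta\rangle^2\ge cK^{-5\epsilon/4}(\mathcal S_a\wedge1)$. Since $\epsilon$ is arbitrary, the claim follows. $\square$

**6.4. Proof of Theorem 2.2(ii).** Now let $L$ be a large constant, so that $\mathcal N\ge cLK^\tau$. Define
$$m(z)=\langle\zeta,(Q-z)^{-1}\zeta\rangle=\sum_j\frac{\langle\xi_j,\zeta\rangle^2}{\mu_j-z},\qquad m_*(z)=\frac1{\gamma_a-\omega(z)}.$$
We shall show that with high probability all overlaps are at most $C/L$.

*Step 1: comparison on $\mathcal D$.* Fix $z\in\mathcal D$. Let $\Psi_0=C(Ks)^{-1/2}$ with a large constant $C$, and let $\delta=K^{-\tau/3}$. We check the hypotheses of Proposition 5.1 for $A/\|A\|_2$ and $E/\Psi_0$.

Since $\|A\|\le C/\operatorname{Im}y$, we have $\|A\|/\|A\|_2\le C(L/\mathcal N)^{1/2}\le\delta$. By (6.5) and (6.6), with high probability
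$$\frac{\|E\|}{M\Psi_0}\le C\mathcal N^{-1/2}\le\delta,\qquad|Ee_i|^2\le2+\frac{CM}K\frac{\operatorname{Im}F_{ii}(\omega)}{\operatorname{Im}\omega}\le M\Psi_0^2.$$
We take $P=x\,x'^{\top}$, where $x,x'\in\{\sqrt M\zeta,\ Ee_1/\Psi_0,\dots,Ee_M/\Psi_0\}$. For any $\epsilon'>0$, the entrywise hypotheses hold with high probability for $\Lambda=K^{\epsilon'}$.

By (6.5), $C_0\|A\|_2\Psi_0\le1/2$ for large $L$. Apply Proposition 5.1 conditionally on $(H,\zeta)$, with an independent $\Pi$. Uniformly for $1\le k\le(\log K)^2$, Markov's inequality gives
$$x'^{\top}A^\Pi(EA^\Pi)^{k-1}x\prec2^{-k}/\Psi_0.$$
Inserting the different choices of $x$ and $x'$, we obtain
$$|(EA^\Pi)^k\zeta|\prec2^{-k},\qquad\langle\zeta,(EA^\Pi)^k\zeta\rangle\prec2^{-k}\mathcal N^{-1/2},\qquad\|(EA^\Pi)^{k+1}\|\prec N^C2^{-k}.$$

By exchangeability, these three quantities have the same laws when $A^\Pi$ is replaced by $A$. The third bound, at $k=\lfloor(\log K)^2\rfloor$, shows that the Neumann series for $h$ converges and that its tail is negligible. Therefore
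$$|h|\prec1,\qquad\langle\zeta,h\rangle-1\prec\mathcal N^{-1/2}.$$
Also $|\langle\zeta,(\Theta-1)h\rangle|\le|(\Theta-1)^*\zeta|\,|h|\prec\sqrt t$. From (6.6), (6.7) and a union bound over a net in $\mathcal D$, we conclude that with high probability
$$\sup_{z\in\mathcal D}\eta_0|m(z)-m_*(z)|\le K^{-c}.\tag{6.10}$$
The rest of the proof is deterministic on this event.

*Step 2: distant eigenvalues.* At $z_0$ we have $|m|\asymp1/\eta_0$. By (6.10) and Lemma 6.1,
$$\sum_j\langle\xi_j,\zeta\rangle^2\Big|\frac1{\mu_j-z_0}-m\Big|^2=|m|^2\Big(\frac{\operatorname{Im}(-1/m)}{\eta_0}-1\Big)\le\frac CL|m|^2.$$
So there is a constant $C_1$ such that $\langle\xi_j,\zeta\rangle^2\le C/L$ whenever $|\mu_j-\operatorname{Re}z_0|\ge C_1\eta_0$.

*Step 3: analytic continuation.* Consider the functions
$$z\mapsto\eta_0(m-m_*)(\operatorname{Re}z_0+\eta_0z).$$
They are holomorphic on $\mathbb C_+$. By (6.3) and $|m(z)|\le1/\operatorname{Im}z$, they are bounded on compact sets, uniformly in $N$. By (6.10) they tend to zero on a fixed disc. Montel's theorem and the identity theorem imply that they tend to zero on compact sets, uniformly over realizations satisfying (6.10). In particular, $\eta_0|m-m_*|\le1$ on the segment
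$$J=\{z:|\operatorname{Re}z-\operatorname{Re}z_0|\le C_1\eta_0,\ \operatorname{Im}z=\eta_0/L^3\}.$$

*Step 4: nearby eigenvalues.* Let $z\in J$. By (6.3), $|y-1|\le C_Lr$ and $t\le C_Ls$. Both tend to zero, so Lemma 3.6 and (6.2) apply, with constants independent of $L$.

Let $\ell=|u-e^{i\vartheta}|$. Since $\operatorname{Im}z>0$, (6.1) gives
$$ct\le\mathsf v<1-|u|^{-2}\le2\ell.$$
Hence $|y-e^{i\vartheta}|\le\ell+Ct\le C\ell$. If $\ell\le s$, it follows that $|y-d|\le C(|1-d|+r)$ for all real $d$, and so $t\ge c\,\mathsf t(r)=cs/L$. In all cases, therefore, $\ell\ge cs/L$.

Because $u\in\mathbb C_+$, we also have $|u-e^{-i\vartheta}|\ge\ell\vee\sin\vartheta\ge cr/L$. By (6.4), $|m_*(z)|\le CL^2/\eta_0$. By Step 3 the same bound holds for $m$ on $J$. So if $|\mu_j-\operatorname{Re}z_0|\le C_1\eta_0$, then
$$\langle\xi_j,\zeta\rangle^2\le\frac{\eta_0}{L^3}\operatorname{Im}m\Big(\mu_j+\frac{i\eta_0}{L^3}\Big)\le\frac CL.$$

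Together with Step 2, this gives $\max_j\langle\xi_j,\zeta\rangle^2\le C/L$ with high probability. Since $L$ may be any sufficiently large constant, the proof is complete. $\square$
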